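# Limits of Rank-Based Propensity Score Weights for Ordered Treatments

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subclassification weights use a working propensity score model only to sort the units. We determine how far this idea extends to ordered treatments. We assume that treatment is ignorable and stochastically increasing in a known score, and that outcomes are bounded but otherwise unrestricted. The target is the mean potential outcome at an interior treatment level whose propensity score lies between $p$ and $Ap$, with $A>1$ fixed. With known propensity scores, the minimax rate from $N$ observations is $(Np)^{-1/2}$. In the rank model, when $Np\to\infty$, this rate is attainable if and only if $p\gtrsim N^{-1/3}$, and uniformly consistent estimation is possible if and only if $p\ge N^{-1/2-o(1)}$. The lower bounds apply to all estimators, even with three treatment levels. A form of full subclassification is rate optimal among nonnegative outcome-free weights. For $N^{-1/2}\le p\le N^{-1/3}$, signed weights that use $p$ and $A$ improve on it by the factor $\exp[2\{\kappa\log(N^{-1}p^{-3})\}^{1/2}]$, up to logarithms, where $\kappa$ is an explicit function of $A$. No estimator achieves a larger order of improvement.

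## 1 Introduction

Subclassification on the propensity score is a standard way to adjust for observed confounders (Rosenbaum and Rubin, 1984). Wang, Zhang, Richardson and Zhou (2016) turned it into a general weighting scheme. A working model sorts the units, and treatment frequencies within subclasses replace the fitted probabilities. For a binary treatment, under a correct model and regularity conditions, they obtained root-$N$ consistency when the number $K$ of subclasses satisfies $K/\sqrt N\to\infty$ and $K\log K/N\to0$. They recommended using as many subclasses as the data allow. Isotonic methods also use a score only through its ranks (Liu and Qin, 2022; van der Laan et al., 2024).

Wang et al. close by suggesting an extension to multi-arm treatments. Ordered treatments are the natural case, since ordinal regression gives one score that sorts the units for every level (McCullagh, 1980; Joffe and Rosenbaum, 1999; Lu et al., 2001; Imai and van Dyk, 2004). Large-sample theory for multi-valued treatments is well developed when each level has probability bounded away from zero (Cattaneo, 2010; Yang et al., 2016). With finely graded treatments, however, individual levels are rare. To our knowledge, the cost of using only ranks has not been determined in that case.

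In this paper we find this cost, assuming a correct ordering and bounded outcomes. At the lowest and highest levels, and hence for a binary treatment, ranks give the same rate as known propensity scores. An interior level is different because its probability is a difference of two monotone functions. If that probability is of order $p$, it can rise and fall by a constant factor about $1/p$ times.

We obtain three results for such a level. First, the finest possible subclassification has worst-case error of order $(Np)^{-1/2}+\min\{1,(Np^2)^{-1}\}$, and no nonnegative outcome-free weights have a better rate. Second, no estimator of any kind retains the rate $(Np)^{-1/2}$ when $N^{-1}\ll p\ll N^{-1/3}$. For the middle of $J$ comparably frequent levels, the limit is thus $J\asymp N^{1/3}$. Third, we find the minimax rate beyond this limit, up to a logarithmic factor, and attain it with signed weights. Wang et al. count it as an advantage that their weights are reciprocals of probabilities. In our model this property costs nothing in rate for $p\ge N^{-1/3}$, but at $p=N^{-1/2}$ it rules out a uniform consistency that signed weights achieve.

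Section 2 describes the model. Section 3 presents the estimators and lower bounds and compares them with earlier work. Section 4 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2 Background

### 2.1 The generalized propensity score

Let $Z\in\{1,\ldots,J\}$ be an ordered treatment, $X$ the covariates, and $Y(z)$ the potential outcomes. We observe $N$ independent copies of $(Z,X,Y)$, where $Y=Y(Z)$. The generalized propensity score is $\pi_z(X)=pr(Z=z\mid X)$ (Imbens, 2000). A working model supplies a real-valued score $S$, which we regard as one coordinate of $X$.

Fix a level $j$. The estimand is $\mu=E\{Y(j)\}$.

**Assumption 1** (Ignorability and boundedness). $Z$ is independent of $Y(j)$ given $X$, and all potential outcomes lie in $[-1,1]$.

**Assumption 2** (Correct ranks). For every $z$, $pr(Z\le z\mid X)$ is a nonincreasing function of $S$ alone.

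**Assumption 3** (Positivity at scale $p$). $p\le\pi_j(X)\le Ap$.

Throughout, $A>1$ is fixed and $1/N\le p\le1/A$. The letters $c$ and $C$ denote positive constants that depend only on $A$, as do the constants implied by $\asymp$.

Assumption 2 holds in every cumulative link model
$$
pr(Z\le z\mid X)=G\{\alpha_z-g(S)\},\tag{2.1}
$$
where $G$ is a distribution function and $g$ is increasing. It therefore survives misspecification of both the link and the scale of the score.

We write $q(X)=\pi_j(X)/p\in[1,A]$, $b(X)=E\{Y(j)\mid X\}$ and $I_i=I(Z_i=j)$.

### 2.2 Weighting estimators

An *outcome-free weighting estimator* has the form
$$
\hat\mu=\frac1N\sum_{i=1}^Nw_iI_iY_i,\tag{2.2}
$$
where the weights may depend on all the covariates and treatments, but not on the outcomes. Weights are nonnegative for the Horvitz–Thompson and Ratio estimators, subclassification, matching and entropy balancing.

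Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3, and let
$$
R=\inf_{\hat\mu}\sup_{\mathcal P}\{E(\hat\mu-\mu)^2\}^{1/2},
$$
with the infimum over all estimators. Let $R^+$ be the same quantity with the infimum restricted to (2.2) with $w_i\ge0$.

If $\pi_j$ were known, the weights $1/\pi_j(X_i)$ would give root mean squared error (RMSE) at most $(Np)^{-1/2}$. This order cannot be improved (Section S2), and we call it the oracle rate.

## 3 Methodology

### 3.1 Full subclassification weights for one level

Sort the units by $S$, breaking ties by their labels. Cut the list immediately after each unit at level $j$, except the last such unit. Each subclass then contains exactly one unit at level $j$, whose weight is the size of the subclass. Call the resulting estimator $\hat\mu_{FS}$, and set it to zero if no unit is at level $j$.

This follows the principle of Wang et al. of using as many subclasses as possible, without their restriction to equal sizes. It is also a one-sided version of nearest-neighbor matching (Abadie and Imbens, 2006), related to the spacing weights of Lewbel and Schennach (2007).

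**Proposition 1.** *Suppose Assumptions 1–3 hold and $q$, as a function of $S$, has total variation at most $v$. Then the RMSE of $\hat\mu_{FS}$ is at most*
$$
C\{(Np)^{-1/2}+v/(Np)\}.
$$

If $j=1$ or $j=J$, then $q$ is monotone and $v\le A$, so the oracle rate holds for every $p$. The same rate holds at all levels in (2.1) if $G$ has a log-concave density, since $q$ is then unimodal and $v\le2A$.

In general, $\pi_j$ is the difference of two monotone functions with values in $[0,1]$, which gives only $v\le2/p$. Nonnegative weights cannot avoid the resulting loss.

**Theorem 1.** *Under Assumptions 1–3 with $1<j<J$,*
$$
R^+\asymp\frac1{\sqrt{Np}}+\min\left\{1,\frac1{Np^2}\right\},
$$
*and $\hat\mu_{FS}$ attains this rate.*

### 3.2 Signed weights and the choice of the numbers of subclasses

Define
$$
q_0=\frac{A+1}2,\qquad\delta=\frac{A-1}2,\qquad\rho=\frac{\sqrt A-1}{\sqrt A+1},\qquad\kappa=\log\frac1\rho.
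$$
Let $P_d(q)=T_d\{(q-q_0)/\delta\}=\sum_{r=0}^da_{dr}q^r$, where $T_d$ is the Chebyshev polynomial with $T_d(\cos\theta)=\cos d\theta$. Since
$$
q_0+\delta\cos\theta=\sqrt A\,\frac{1+2\rho\cos\theta+\rho^2}{1-\rho^2},
$$
the Fourier series of the Poisson kernel gives
$$
\frac1q=\frac1{\sqrt A}\Big\{1+2\sum_{d\ge1}(-\rho)^dP_d(q)\Big\},\qquad1\le q\le A.\tag{3.1}
$$

We estimate each term of (3.1) with its own subclassification. Terms of low degree have the largest coefficients, and they can be estimated from subclasses so small that most contain no unit at level $j$. Terms of high degree need larger subclasses, but their bias is discounted by $\rho^d$.

For $d\ge0$, let
$$
\lambda_d=(Np^3)^{1/(d+2)},\qquad\eta_d=\min\left\{1,\frac{\lambda_d}{Np^2}\right\}.\tag{3.2}
$$
Note that $\eta_0$ is the oracle rate. When $Np^3\le1$, construct weights as follows.

(i) Put $m_d=\lceil C_0d^4\lambda_d/p\rceil$, where $C_0=\max(256,64A/\delta^2)$. Let $\mathcal D=\{d\ge1:m_d\le Np\}$.

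(ii) For each $d\in\mathcal D$, divide the sorted units into $\lfloor N/m_d\rfloor$ consecutive subclasses whose sizes differ by at most one.

(iii) If unit $i$ is at level $j$ and its subclass has $m$ units, $t$ of them at level $j$, put
$$
\hat P_{d,i}=\sum_{r=0}^d\frac{a_{dr}}{p^r}\binom{t-1}r\Big/\binom{m-1}r.
$$

(iv) Use in (2.2) the weights
$$
w_i=\frac1{p\sqrt A}\Big\{1+2\sum_{d\in\mathcal D}(-\rho)^d\hat P_{d,i}\Big\}.
$$

We call the result the multiscale subclassification estimator $\hat\mu_{MS}$. When $Np^3>1$, set $\hat\mu_{MS}=\hat\mu_{FS}$. The weights depend only on the ranks, the treatments, $p$ and $A$.

**Theorem 2.** *Under Assumptions 1–3, the RMSE of $\hat\mu_{MS}$ is at most*
$$
C\sum_{d\ge0}(d+1)^6\rho^d\eta_d.
$$

### 3.3 A lower bound for all estimators

Each term in Theorem 2 is necessary, apart from the factor $(d+1)^6$.

**Theorem 3.** *Under Assumptions 1–3 with $1<j<J$,*
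$$
R\ge c\max_{d\ge0}\rho^d\eta_d.
$$

The bound covers doubly robust estimators with any outcome regression method. Its proof hides about $1/p$ short intervals of scores on which $q$ and $b$ are unusual. Assumption 2 is maintained by small steps in the cumulative probabilities at those intervals. When $Np^3\le1$, the other treatment levels carry too little information to locate the steps.

**Corollary 1.** *Under Assumptions 1–3 with $1<j<J$, the worst-case RMSE of $\hat\mu_{MS}$ is at most $C(\log N)^7R$. Moreover:*

*(i) If $Np\to\infty$, then $R=O\{(Np)^{-1/2}\}$ if and only if $Np^3$ is bounded away from zero.*

*(ii) If $N^{-1/2}\le p\le N^{-1/3}$ and $\ell=\log\{1/(Np^3)\}$, then*
$$
c\,\frac{e^{-2\sqrt{\kappa\ell}}}{Np^2}\le R\le C(1+\ell)^{7/2}\,\frac{e^{-2\sqrt{\kappa\ell}}}{Np^2}.
$$

*(iii) As $N\to\infty$, $R\to0$ if and only if $\limsup\log(1/p)/\log N\le1/2$. In contrast, $R^+\to0$ if and only if $Np^2\to\infty$.*

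Table 1 summarizes the rates. At $p=N^{-1/2}$, no nonnegative outcome-free weights are uniformly consistent, whereas
$$
R=\exp\{-(2\kappa\log N)^{1/2}+O(\log\log N)\}.
$$
The positivity ratio $A$ therefore affects the rate itself, through $\kappa$.

*Table 1. Order of the minimax RMSE at an interior level. In the last row, $\epsilon>0$ is fixed and constants may depend on it.*

| Range of $p$ | Known propensity score | $R^+$ | $R$ |
|---|---|---|---|
| $p\ge N^{-1/3}$ | $(Np)^{-1/2}$ | $(Np)^{-1/2}$ | $(Np)^{-1/2}$ |
| $N^{-1/2}\le p\le N^{-1/3}$ | $(Np)^{-1/2}$ | $(Np^2)^{-1}$ | $(Np^2)^{-1}e^{-2\sqrt{\kappa\ell}}$, up to logarithms |
| $p\le N^{-1/2-\epsilon}$ | $(Np)^{-1/2}$ | $1$ | $1$ |

**Remark 1.** Section S2 shows that the lower bounds in Theorems 1 and 3 hold in each of two smaller models.

(a) There are three levels, $S$ is uniform, and (2.1) holds with known cut-points and unknown $G$ and $g$. For estimators that use the covariates only through the ranks of $S$, one may instead take $g$ to be the identity and leave the law of $S$ unrestricted.

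(b) There are $J=1/p$ levels, $j=\lceil J/2\rceil$, and every level has propensity score between $c/J$ and $C/J$. When $J=o(N)$, the oracle rate is then attainable exactly when $J=O(N^{1/3})$. Uniform consistency is possible exactly when $J\le N^{1/2+o(1)}$.

The other potential outcomes are zero in these constructions, so the lower bounds also apply to contrasts $E\{Y(j)-Y(z)\}$ with $z\ne j$.

### 3.4 Relation to earlier minimax results

Our proofs use several established ideas. Pairing polynomial estimators with moment-matching priors goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2019) used Chebyshev polynomials in this way.

The closest causal results concern a given finite set of categories. Ma et al. (2022) used Chebyshev weights for off-policy evaluation with an unknown behavior policy. Zeng et al. (2024) proved moment-matching lower bounds for treatment effects with many discrete covariate values. In our problem no categories are given. The least favorable law chooses the widths and locations of the intervals, subject to a stochastic ordering that links all the treatment levels. Optimizing over widths produces the factor $e^{-2\sqrt{\kappa\ell}}$, and hiding the locations gives the exact threshold $N^{-1/3}$.

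The within-subclass statistics in Section 3.2 are related to the higher-order estimators of Robins et al. (2008). With $n=Np$, the term $\eta_1$ equals $\min(1,p^{-1/3}n^{-2/3})$. The power $n^{-2/3}$ corresponds to the lower bound of Robins et al. (2009) in dimension one with total smoothness one. Here that term does not determine the rate. For $p=N^{-\gamma}$ with $1/3<\gamma<1/2$, every fixed degree gives a polynomially smaller bound than Theorem 3, whose maximizing degree is of order $\sqrt{\log N}$.

## 4 Discussion

For an interior level of an ordered treatment, full subclassification attains the oracle rate throughout the range in which any method can. Beyond that range it remains optimal among nonnegative outcome-free weights, and signed weights give a further subpolynomial gain. Proposition 1 shows that additional shape information, such as a log-concave link density, restores the oracle rate.

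Our upper bounds treat the ordering as given and correct. They do not cover a score fitted to the same treatments. The multiscale weights require $p$ and $A$, and their constants are chosen for the proof, so we make no claim about their performance in small samples. A logarithmic gap remains between Theorems 2 and 3. We have also not determined the minimax rate in (2.1) when $g$ is known and the estimator uses its numerical values.

---

# Supplementary Material

In Sections S1 and S4 we condition on the covariates, number the units in sorted order, and write $q_i=q(X_i)$ and $b_i=b(X_i)$. The pairs $(I_i,I_iY_i)$ are then independent, with means $(pq_i,pq_ib_i)$. It suffices to estimate $\mu_N=N^{-1}\sum_ib_i$, since unconditionally $E(\mu_N-\mu)^2\le1/N$.

## S1 Proof of Proposition 1

Let $W_1=1$, $W_{i+1}=1+(1-I_i)W_i$ and $\tilde\mu=N^{-1}\sum_iW_iI_iY_i$. Then $|\tilde\mu-\hat\mu_{FS}|\le T/N$, where $T$ is the length of the final run of units not at level $j$. Since $pr(T\ge t)\le(1-p)^t$, we have $ET^2\le2/p^2$. It remains to study $\tilde\mu$.

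For the bias, put $q_{N+1}=q_N$ and $x_i=EW_i-1/(pq_i)$. As $W_i$ is independent of $(I_i,I_iY_i)$,
$$
x_{i+1}=(1-pq_i)x_i+p^{-1}(q_i^{-1}-q_{i+1}^{-1}).
$$
Hence $pq_i|x_i|\le|x_i|-|x_{i+1}|+|q_{i+1}-q_i|/p$. Summing and using $|x_1|\le1/p$ gives
$$
|E\tilde\mu-\mu_N|=\frac1N\Big|\sum_ib_ipq_ix_i\Big|\le\frac{1+v}{Np}.
$$

For the variance, write $\tilde\mu=N^{-1}\sum_lY_l^*$. Here $Y_l^*$ is the outcome of the first level-$j$ unit at or after position $l$, or zero if there is none. For $l<l'$,
$$
Y_l^*=\xi+Y_{l'}^*\prod_{i=l}^{l'-1}(1-I_i),
$$
where $\xi$ and the product depend only on units $l,\ldots,l'-1$. Thus $|\mathrm{cov}(Y_l^*,Y_{l'}^*)|\le(1-p)^{l'-l}$, and $\mathrm{var}(\tilde\mu)\le2/(Np)$. Since $Np\ge1$, the result follows. ∎

## S2 A family of laws for the lower bounds

We construct laws with three levels, $j=2$, $Y(1)=Y(3)=0$, and $X=S$ uniform on $[0,1)$.

For general $J$, relabel level 2 as $j$. Distribute level 1 uniformly at random over the levels below $j$, and level 3 over those above. This preserves Assumptions 1–3 and all likelihood ratios.

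*The oracle bound.* Take $\pi_2\equiv p$ and $\pi_1=\pi_3$. Let $Y(2)\in\{-1,1\}$ have constant mean $t$ or $-t$, where $t=(Np)^{-1/2}/4$. The Kullback–Leibler divergence between the two samples is
$$
Npt\log\frac{1+t}{1-t}\le\frac3{16}.
$$
Le Cam's two-point method gives
$$
R^+\ge R\ge c(Np)^{-1/2}.\tag{S2.1}
$$

If $Np^3$ exceeds a fixed positive constant, both $(Np^2)^{-1}$ and $\sup_d\eta_d$ are $O\{(Np)^{-1/2}\}$. The lower bounds in Theorems 1 and 3 then follow from (S2.1). We may therefore assume that $Np^3$ is smaller than a constant of our choice. Since $p^2\le Np^3$, this makes $p$ small as well.

*The family.* Divide $[0,1)$ into
$$
B=\lfloor1/(16q_0p)\rfloor\asymp1/p
$$
equal segments. In segment $t$, select a nonempty interval $\Gamma_t$, closed on the left and open on the right. Let $(q,b)$ be a constant in $[1,A]\times[-1,1]$ on each $\Gamma_t$, and equal to $(q_0,0)$ elsewhere.

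Let $k(s)$ count, with multiplicity, the endpoints of selected intervals that are at most $s$. Then $k(s)=2t-1$ exactly on $\Gamma_t$. Set
$$
\pi_1(s)=\tfrac12-2q_0p\,k(s),\qquad\pi_2(s)=pq(s),\qquad\pi_3=1-\pi_1-\pi_2.\tag{S2.2}
$$
Since $k\le2B$, we have $1/4\le\pi_1\le1/2$. Also $\pi_3\ge1/2-2q_0p\ge1/4$.

To verify Assumption 2, note that $q(s)$ is a function $q^{(k)}$ of $k=k(s)$, with $q^{(k)}=q_0$ for even $k$. For $k=0,\ldots,2B$, put
$$
G(-k)=\tfrac12-2q_0pk,\qquad G(\tfrac12-k)=G(-k)+pq^{(k)}.
$$
These values increase with the argument, because $0<q^{(k)}<2q_0$. Extend $G$ to a continuous distribution function that is constant on $[x-1/4,x]$ for each of these arguments $x$.

Then (S2.2) is model (2.1) with $\alpha_1=0$, $\alpha_2=1/2$ and the strictly increasing function $g(s)=k(s)+s/4$. Replacing $S$ by $g(S)$ changes neither the ranks nor $\mu$. The two laws used for (S2.1) also have this form, with $g(s)=s/4$. These facts and the splitting of levels justify Remark 1.

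## S3 Proof of Theorem 1

The upper bound follows from Proposition 1 with $v=2/p$, together with $|\hat\mu_{FS}|\le1$.

For the lower bound, fix nonnegative weights. We may assume that their worst-case RMSE is at most one. Put
$$
\gamma=\frac{1-A^{-1/2}}{4A},\qquad h=\min\left\{\frac{\gamma}{2eNp},\frac1B\right\}.
$$
Fix intervals $\Gamma_t$ of length $h$ in (S2.2). For $\sigma\in\{1,A\}^B$, let $q=\sigma_t$ on $\Gamma_t$. Define
$$
\Omega_t=\frac1N\sum_{i:S_i\in\Gamma_t}w_iI_i.
$$

Let $\mathcal E$ be the event that every $\Gamma_t$ contains at most $\gamma/p$ units. Each count has mean at most $\gamma/(2ep)$, so the Chernoff bound gives $pr(\mathcal E^c)\le B2^{-\gamma/p}$.

Taking $Y(2)$ to be the indicator of $\bigcup_t\Gamma_t$ shows that $\|\sum_t\Omega_t\|_2\le2$ for every $\sigma$. Hence
$$
\sum_tE_\sigma(\Omega_t1_{\mathcal E^c})\le2(B2^{-\gamma/p})^{1/2}.\tag{S3.1}
$$

Now change $\sigma_t$ from $1$ to $A$. The likelihood of the covariates and treatments is multiplied by $A$ for each level-2 unit in $\Gamma_t$, and by at least $1-4Ap$ for each level-3 unit there. No other factor changes. On $\mathcal E\cap\{\Omega_t>0\}$, the likelihood ratio is therefore at least $A(1-4A\gamma)=\sqrt A$.

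Let $y$ and $x$ be the expectations of $\Omega_t1_{\mathcal E}$ before and after this change. Nonnegativity gives $x\ge\sqrt A\,y$, so
$$
|x-h|+|y-h|\ge A^{-1/2}(x-h)+(h-y)\ge(1-A^{-1/2})h.
$$
Average over $\sigma$, sum over $t$, and apply (S3.1). For some $\sigma$,
$$
\sum_t|E_\sigma\Omega_t-h|\ge\tfrac12(1-A^{-1/2})Bh-2(B2^{-\gamma/p})^{1/2}.
$$
Here $Bh\asymp\min\{1,(Np^2)^{-1}\}\ge p$, so the last term is negligible for small $p$.

Finally, let $Y(2)$ equal the sign of $E_\sigma\Omega_t-h$ on $\Gamma_t$, and zero elsewhere. The weights do not depend on this choice, so the left side is the bias of the estimator. Combining this with (S2.1) proves the theorem. ∎

## S4 Proof of Theorem 2

By Theorem 1 we may assume $Np^3\le1$. Then $p\le\lambda_d\le1$ for all $d$.

Let $e_k$ denote the $k$th elementary symmetric polynomial. We use the following lemma, proved in Section S5. Deterministic inequalities of a similar type appear in Gopalan and Yehudayoff (2020).

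**Lemma 1.** *Let $m\ge2$, and let $(F_i,H_i)$, $i=1,\ldots,m$, be independent real random pairs with*
$$
|EF_i|\le1,\qquad EF_i^2\le u,\qquad\sum_iEH_i=0,\qquad\sum_iEH_i^2\le m\tau^2.
$$
*Write $H_{-i}$ for the vector with $H_i$ omitted. For $0\le k<m$, the statistic*
$$
U_k=\frac1m\sum_iF_i\,e_k(H_{-i})\Big/\binom{m-1}k
$$
*satisfies*
$$
\|U_k\|_2\le e^2(1+u/m)^{1/2}\sqrt{k!}\,(8\tau/\sqrt m)^k.
$$

Put $V_i=I_i/p$ and $\hat P_{0,i}=1$. Define
$$
\psi_d=\frac1N\sum_ib_iq_iP_d(q_i),\qquad\hat\psi_d=\frac1N\sum_iV_iY_i\hat P_{d,i},
$$
with $\hat\psi_d=0$ for $d\notin\mathcal D\cup\{0\}$. By (3.1) and the triangle inequality, it suffices to show that
$$
\|\hat\psi_d-\psi_d\|_2\le C(d+1)^6\eta_d.\tag{S4.1}
$$

For $d=0$, the estimator is unbiased with variance at most $A/(Np)$. For $d\ge1$ outside $\mathcal D$, the inequality $m_d>Np$ implies $d^4\eta_d\ge1/(2C_0)$, while $|\psi_d|\le A$. Thus (S4.1) holds in both cases.

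Now let $d\in\mathcal D$, so that $\eta_d=\lambda_d/(Np^2)$. Consider one subclass $\mathcal C$, whose size $m$ lies in $[m_d,2m_d]$. Let $\bar q$ be the average of its $q_i$, and let $\omega\le2\delta$ be their maximum minus their minimum.

For a level-$j$ unit $i\in\mathcal C$,
$$
\hat P_{d,i}=\sum_{r=0}^da_{dr}\frac{e_r(V_{\mathcal C\setminus i})}{\binom{m-1}r}
=\sum_{k=0}^d\frac{P_d^{(k)}(\bar q)}{k!}\frac{e_k(V_{\mathcal C\setminus i}-\bar q)}{\binom{m-1}k}.
$$
Indeed, both sums are symmetric and affine in each argument, and both equal $P_d(x)$ when all arguments equal $x$. These properties determine the function.

With $F_i=V_iY_i/A$ and $H_i=V_i-\bar q$, it follows that
$$
\Psi_{\mathcal C}:=\frac1m\sum_{i\in\mathcal C}V_iY_i\hat P_{d,i}=A\sum_{k=0}^d\frac{P_d^{(k)}(\bar q)}{k!}U_k.\tag{S4.2}
$$
Markov's polynomial inequality states that $\max|P'|\le d^2\max|P|$ on $[-1,1]$ when $P$ has degree at most $d$. Iterating it gives $|P_d^{(k)}|\le(d^2/\delta)^k$ on $[1,A]$.

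*Variance.* Apply Lemma 1 with $u=1/p$ and $\tau^2=A/p$. The definition of $m_d$ gives $8d^2\tau/(\delta\sqrt m)\le\lambda_d^{-1/2}$. Since $\sum_k(k!)^{-1/2}<\infty$, (S4.2) yields
$$
E\Psi_{\mathcal C}^2\le C\{1+(pm)^{-1}\}\lambda_d^{-d}.
$$
The subclasses are independent, and $\hat\psi_d=\sum_{\mathcal C}(|\mathcal C|/N)\Psi_{\mathcal C}$. Using $\lambda_d^{d+2}=Np^3$, we obtain
$$
\mathrm{var}(\hat\psi_d)\le C\lambda_d^{-d}\,\frac{2m_d+1/p}N\le\frac{Cd^4\lambda_d^{-d}}{Np}=Cd^4\eta_d^2.
$$

*Bias.* Every product in $U_k$ involves distinct units. Hence $EU_k$ is the same statistic computed from the constants $(EF_i,EH_i)$. Apply Lemma 1 to these constants with $u=1$ and $\tau=\omega$. Since $m\ge256d^4$,
$$
\frac{8d^2\omega}{\delta\sqrt m}\le\frac{\omega}{2\delta}\le1.
$$
The terms with $k\ge1$ in (S4.2) therefore contribute at most $C\omega$ in absolute value to $E\Psi_{\mathcal C}$.

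The term with $k=0$ has mean $m^{-1}\sum_{i\in\mathcal C}b_iq_iP_d(\bar q)$. Also $|P_d(q_i)-P_d(\bar q)|\le d^2\omega/\delta$. The values of $\omega$ over all subclasses sum to at most $2/p$, so
$$
|E\hat\psi_d-\psi_d|\le Cd^2\frac{m_d}{Np}\le Cd^6\eta_d.
$$
This proves (S4.1). ∎

## S5 Proof of Lemma 1

The case $k=0$ follows from independence, and the case $k\ge1$ with $\tau=0$ is immediate. Otherwise, note that $m\binom{m-1}kU_k$ is the coefficient of $x^ky$ in
$$
\Phi(x,y)=\prod_i(1+xH_i+yF_i).
$$
For complex $x,y$ with $|x|=r$ and $|y|=s$,
$$
E|1+xH_i+yF_i|^2\le\exp\{2\,\mathrm{Re}(x)EH_i+2s+2r^2EH_i^2+2s^2u\}.
$$
Multiply over $i$, and choose $r^2=k/(2m\tau^2)$ and $s^2=1/\{m(m+u)\}$. The terms in $\mathrm{Re}(x)$ cancel, leaving $E|\Phi(x,y)|^2\le e^{k+4}$.

Parseval's identity on the two circles gives
$$
m^2\binom{m-1}k^2EU_k^2\le e^4m(m+u)(2em\tau^2/k)^k.
$$
The result follows from $\binom{m-1}k\ge\{m/(2k)\}^k$, $k^k\le e^kk!$ and $8e^2<64$. ∎

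## S6 Proof of Theorem 3

As in Section S2, assume that $Np^3\le1$ and that $p$ is small. The case $d=0$ is (S2.1), so fix $d\ge1$.

If $B\rho^{2d}<256A$, then $\rho^d\le C\sqrt p$. Also
$$
\eta_d\le\min\{1,(Np^2)^{-1}\}\le(Np^2)^{-1/2},
$$
so (S2.1) again gives $R\ge c\rho^d\eta_d$. We may thus assume
$$
B\rho^{2d}\ge256A.\tag{S6.1}
$$

*Step 1: two priors.* Let $M=\lceil C_1/\eta_d\rceil$, where $C_1\ge1$ is a large constant chosen below. Divide each segment into $M$ equal cells.

Independently in each segment, choose $\Gamma_t$ uniformly among the cells. With probability $1/2$, set $(q,b)=(q_0,0)$ on it. Otherwise draw $\theta$ uniformly from $[0,\pi]$ and set
$$
q=q_0+\delta\cos\theta,\qquad b=\pm(-1)^d\,\frac{\cos d\theta}q.\tag{S6.2}
$$
The sign is common to all segments and distinguishes the two priors. Let $Y(2)\in\{-1,1\}$ have conditional mean $b(S)$.

By (3.1), the variable $b$ in (S6.2) has mean $\pm\rho^d/\sqrt A$. Under the two priors,
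$$
E\mu=\pm\Delta,\qquad\Delta=\frac{\rho^d}{2\sqrt A\,M},\qquad\mathrm{var}(\mu)\le\frac1{BM^2}\le\frac{\Delta^2}{64},\tag{S6.3}
$$
where the last inequality uses (S6.1).

*Step 2: an enlarged experiment.* Let the sample size be Poisson with mean $2N$. Also split level 3 into two observed sublevels, $3'$ and $3''$, with probabilities
$$
p(2q_0-q)\qquad\text{and}\qquad1-\pi_1-2q_0p\ge1/4.
$$
Within segment $t$, the function $k$ depends only on $t$ and $\Gamma_t$. The data in different segments are therefore independent under each prior.

Fix a segment. Given the parameters, its data consist of two independent parts.

The first part contains the units at levels $1$ and $3''$. Its density $f_a$ depends only on the selected cell $a\in\{1,\ldots,M\}$. For Poisson processes with intensities $\zeta,\zeta'$ and densities $f,f'$,
$$
\int f^2/f'=\exp\int(\zeta-\zeta')^2/\zeta'.
$$
Changing the selected cell changes each of the two level probabilities by at most $4q_0p$, on a segment of length $1/B$. Hence
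$$
\int f_a^2/f_{a'}\le\exp(256q_0^2Np^2/B)\le\exp(CNp^3)\le C.\tag{S6.4}
$$

The second part contains the units at levels $2$ and $3'$. Their scores form a Poisson process of constant intensity $4q_0Np$, whatever the parameters. The expected number per cell is $\nu=4q_0Np/(BM)$.

Each such unit has one of three labels: level 2 with outcome $1$, level 2 with outcome $-1$, or level $3'$. Let $Q$ be the law of this part when $(q,b)\equiv(q_0,0)$. Relative to $Q$, the likelihood ratios of the three labels are
$$
\frac{q+qb}{q_0},\qquad\frac{q-qb}{q_0},\qquad\frac{2q_0-q}{q_0}.\tag{S6.5}
$$
Under (S6.2), all three lie in $[0,2]$.

*Step 3: matching moments.* Let $L_a^\pm$ be the product of the ratios (S6.5) over the labelled units in cell $a$, averaged over $\theta$ in (S6.2).

Suppose the cell has $r\le d$ such units. The difference $L_a^+-L_a^-$ is a linear combination of terms
$$
E(\cos^\alpha\theta\,\cos^\beta d\theta),\qquad\beta\text{ odd},\quad\alpha+\beta\le r.
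$$
The first factor has Fourier frequencies below $d$. The second has only odd multiples of $d$. Every term vanishes, so $L_a^+=L_a^-$.

For any $r$ we have $|L_a^+-L_a^-|\le2^r$. By taking $C_1$ large, we ensure that $4\nu\le Np^2\eta_d\le\lambda_d\le1$. Thus
$$
E_Q(L_a^+-L_a^-)^2\le\sum_{r>d}\frac{(4\nu)^r}{r!}\le\lambda_d^{d+1}.\tag{S6.6}
$$
Under $Q$, these differences have mean zero and are independent across cells.

*Step 4: distance between the mixtures.* Using $Q$ as the dominating measure for the second part, the two mixture densities of the segment are
$$
\phi_\pm=\frac1{2M}\sum_af_a(1+L_a^\pm).
$$
Both are at least $(2M)^{-1}\sum_af_a$. Using (S6.6), then $(\sum_af_a)^{-1}\le M^{-2}\sum_af_a^{-1}$, and then (S6.4), we obtain
$$
\chi^2(\phi_+,\phi_-)\le\frac{\lambda_d^{d+1}}{2M}\int\frac{\sum_af_a^2}{\sum_af_a}
\le\frac{\lambda_d^{d+1}}{2M^3}\sum_{a,a'}\int\frac{f_a^2}{f_{a'}}\le\frac{C\lambda_d^{d+1}}M.
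$$
The sum of these divergences over the $B$ segments is at most
$$
\frac{C\eta_d\lambda_d^{d+1}}{C_1p}\le\frac{C\lambda_d^{d+2}}{C_1Np^3}=\frac C{C_1}.
$$
Choose $C_1$ so that this is at most $\log2$. Since $1+\chi^2$ is multiplicative over independent segments, the full mixtures have $\chi^2$ divergence at most one. Their total variation distance is then at most $1/2$. Every test between them errs with probability at least $1/4$ under one of the priors.

*Step 5: reduction to estimation.* Take an estimator with worst-case RMSE $\varepsilon$. If the Poisson sample has at least $N$ units, apply the estimator to $N$ of them chosen at random, with $3'$ and $3''$ merged. Use the sign of the estimate as a test.

The sample is too small with probability at most $2/N\le2p\le1/16$. By (S6.3), $\mu$ is farther than $\Delta/2$ from its prior mean with probability at most $1/16$. Therefore
$$
\frac14\le\frac18+\frac{4\varepsilon^2}{\Delta^2}.
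$$
Hence $\varepsilon\ge\Delta/\sqrt{32}\ge c\rho^d\eta_d$. No constant depends on $d$, so the theorem follows. ∎

## S7 Proof of Corollary 1

In Theorem 2, the terms with $d>C\log N$ sum to at most $CN^{-1/2}\le C\eta_0$, for a sufficiently large $C$. The remaining terms sum to at most $C(\log N)^7\max_d\rho^d\eta_d$. Theorem 3 gives the first claim.

(i) Sufficiency follows from Theorem 1. For necessity, Theorem 3 with $d=1$ gives
$$
R\sqrt{Np}\ge c\min\{\sqrt{Np},(Np^3)^{-1/6}\}.
$$

(ii) In this range, with $x=d+2$,
$$
\rho^d\eta_d=\frac{e^{2\kappa}}{Np^2}\exp(-\kappa x-\ell/x).
$$
Taking $x=\lceil\sqrt{\ell/\kappa}\rceil+2$ in Theorem 3 gives the lower bound.

For the upper bound, $\exp(-\kappa x-\ell/x)$ is always at most $e^{-2\sqrt{\kappa\ell}}$. When $x\ge4\sqrt{\ell/\kappa}$, it is at most $e^{-2\sqrt{\kappa\ell}}e^{-\kappa x/2}$. Summing in Theorem 2 gives the factor $C(1+\ell)^{7/2}$.

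(iii) By Theorems 2 and 3 and dominated convergence, $R\to0$ if and only if $\eta_d\to0$ for every fixed $d$. By (3.2), this means that $N^{d+1}p^{2d+1}\to\infty$ for every $d$. Since $(d+1)/(2d+1)$ decreases strictly to $1/2$, this is equivalent to the stated condition. The claim about $R^+$ follows from Theorem 1. ∎
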